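# Learning Label Sequences under Known Independent Noise with No Change to Training: A Rate Equation and a Trichotomy for Exact Match

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lee and Agarwal (2021) showed that class-conditional label noise can be corrected at prediction time, with a regret bound proportional to the norm of the inverse noise matrix. When a label consists of $T$ independently corrupted tokens, that bound is exponential in $T$. We study the true worst-case cost for the exact-match loss and a known noise matrix with linearly independent rows. The cost is $\ln(1/\delta)$, where $\delta$ is the cross-entropy regret that a model of the noisy sequences must reach before it can be decoded with small clean regret $\varepsilon$.

For every such matrix, we characterize the cost by a scalar equation involving a single-token $\chi^2$ divergence. The characterization is tight up to a factor logarithmic in $T$ and in the size of the inverse's entries. For each fixed finite matrix we determine the cost up to constants, and exactly three behaviors occur. With $L=\ln(1/\varepsilon)$, they are $L$, $L\ln(2+T/L)$, and $L+T^{1/3}L^{2/3}$. Linear algebra decides which one applies.

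The upper bounds are attained by a beam search that only samples from the trained model. The lower bounds hold for every decoder and, as sample complexity bounds, for every training procedure. The same results give rates for population recovery through any such channel.

## 1. Introduction

Labels are often sequences, such as transcriptions, tag vectors and answers to prompts, and noise often affects their individual tokens. Sequence models are expensive to retrain. It is therefore useful to know whether a model trained in the ordinary way on noisy sequences can be corrected during decoding.

For multiclass labels under *class-conditional noise* (CCN), Zhang et al. (2021) gave a positive answer. Earlier methods altered the training loss (Natarajan et al., 2013; Patrini et al., 2017). Their method estimates the noisy class probabilities and applies $\mathbf C^{-1}$ when predicting, where $\mathbf C$ is the noise matrix. Its regret bound is proportional to $\|\mathbf C^{-1}\|_2$, from which they suggested that proximity to singularity governs the difficulty of learning.

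If $T$ tokens are corrupted independently, the noise matrix for the whole label is $\mathbf C^{\otimes T}$, and this factor becomes $\|\mathbf C^{-1}\|_2^T$. We ask how accurate the noisy model really has to be, which properties of $\mathbf C$ decide this, and whether a different training procedure could do substantially better.

We answer these questions for the exact-match loss, assuming that $\mathbf C$ is known and has linearly independent rows. Let $e^{-\Psi}$ be the cross-entropy regret needed to guarantee clean regret $\varepsilon$. Take $\varepsilon$ sufficiently small and put $L=\ln(1/\varepsilon)$.

Our first result is a *rate equation*. Its solution $\Phi\le\sqrt{TL}$ satisfies

$$L+\Phi\ \lesssim\ \Psi\ \lesssim\ L+\Phi\ln(2\kappa T),$$

where $\kappa$ bounds the entries of a right inverse of $\mathbf C$. The constants are absolute, so the alphabets and the noise may vary with $T$. The quantity $\Phi$ depends on how far each row of $\mathbf C$ is from *mixtures* of the other rows. Beyond that, proximity to singularity costs at most the logarithmic factor.

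Our second result closes the logarithmic gap for every fixed finite matrix.

| Type | Condition on $\mathbf C$ | Order of $\Psi$ | Example |
|---|---|---|---|
| I | A right inverse equals 1 on the transposed support of $\mathbf C$ | $L$ | Erasures, complementary labels |
| II | Neither I nor III | $L\ln(2+T/L)$ | Cyclic flips on at least 3 tokens, at a rate in $(0,\frac12)$ |
| III | One row's support contains another's | $L+T^{1/3}L^{2/3}$ | Symmetric noise |

Thus, at fixed $\varepsilon$, the accuracy required of the model is independent of $T$, inverse polynomial in $T$, or $\exp(-\Theta(T^{1/3}))$. Nothing in between occurs. Matching sample complexity bounds show that, in the worst case, changing the training procedure can improve only the constant in the exponent.

**Relationship with previous work on population recovery.** Without instances $x$, our problem is a form of *population recovery* (Dvir et al., 2012; Wigderson & Yehudayoff, 2012). Moitra and Saks (2013) obtained polynomial bounds for erasures. The closest works are De et al. (2020) and Polyanskiy et al. (2017). They treat binary erasures and binary symmetric noise, and prove the $T^{1/3}L^{2/3}$ exponent for the latter. They also determine the polynomial exponent for erasures more precisely than we do.

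Flammia and O'Donnell (2021) and O'Donnell and Sharma (2025) treat further binary channels. Polyanskiy and Wu (2019) characterize such estimation problems by a convex program, whose size here grows with $T$. De et al. (2016) study the different setting of sparse populations.

We use two ideas from this literature: pruning prefixes, and analytic continuation of generating functions. Our type III upper bound is a direct adaptation of the known argument on circular arcs. To our knowledge, the rate equation for arbitrary channels, the intermediate type II rate, and the classification are new.

**Organization.** Section 2 sets up the problem and Section 3 describes the decoder. Section 4 states the two main theorems, Section 5 derives sample complexity bounds, and Section 6 works through examples. Proofs appear in the supplementary material.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf e_a$ for a standard basis vector, and $\delta_y$ for a point mass. Total variation distance is $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$, and $\chi^2(P\|Q)=\sum_j(P_j-Q_j)^2/Q_j$, with $0/0=0$. Constants in $O$, $\Omega$, $\Theta$ and $\asymp$ are absolute unless a dependence is indicated.

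## 2. Preliminaries

Clean tokens lie in $[n]$, with $n\ge2$. Noisy tokens lie in a finite or countable set $\mathcal Z$. The noise matrix $\mathbf C$ has *rows* $\mathbf c_1,\dots,\mathbf c_n$, each a distribution on $\mathcal Z$, and $S_a$ denotes the support of $\mathbf c_a$.

Throughout, $\mathbf C$ is known and its rows are linearly independent. We can therefore fix real vectors $\mathbf u_a$ and a number $\kappa\ge1$ with

$$\mathbf C\mathbf u_a=\mathbf e_a,\qquad \|\mathbf u_a\|_\infty\le\kappa\qquad(a\in[n]).\tag{1}$$

For square $\mathbf C$, these vectors are the columns of $\mathbf C^{-1}$, and $\kappa=\|\mathbf C^{-1}\|_2$ is a valid choice.

Examples $(X,Y)$ follow a distribution on $\mathcal X\times[n]^T$. Given $(X,Y)$, the noisy tokens $\widetilde Y_i\sim\mathbf c_{Y_i}$ are independent. For a signed measure $\mu$ on $[n]^T$, we write $\widetilde\mu=\mu\mathbf C^{\otimes T}$. In particular, $\eta(x)$ and $\widetilde\eta(x)$ are the conditional distributions of $Y$ and $\widetilde Y$.

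A *model* $q$ assigns to each $x$ a distribution $q(x)$ on $\mathcal Z^T$. The exact-match regret of a predictor $\widehat y$ and the cross-entropy regret of a model are

$$\mathrm{regret}^{\rm em}[\widehat y]=\mathbf E\Big[\max_y\eta_y(X)-\eta_{\widehat y(X)}(X)\Big],\qquad 
\mathrm{regret}^{\rm ce}[q]=\mathbf E\,\mathrm{KL}\big(\widetilde\eta(X)\,\|\,q(X)\big).$$

By the chain rule, the second is the sum of the next-token cross-entropy regrets. A *decoder* is a possibly randomized map from the distribution $q(x)$ to a string in $[n]^T$. Expectations include its randomness.

**Definition 1** (Cost of correction). Let $\delta_{\mathbf C}(T,\varepsilon)$ be the supremum of all $\delta$ for which some decoder has $\mathrm{regret}^{\rm em}\le\varepsilon$ for every data distribution and every model with $\mathrm{regret}^{\rm ce}\le\delta$. Set $\Psi=\ln(1/\delta_{\mathbf C}(T,\varepsilon))$.

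We always assume $0<\varepsilon\le10^{-7}$, so that $L=\ln(1/\varepsilon)\ge16$. Constants are not optimized.

## 3. Noise-Corrected Beam Search

The decoder estimates the clean probabilities of prefixes from noisy samples. For a prefix $z$ of length $\ell$, direct inversion averages the function $\prod_{i\le\ell}\mathbf u_{z_i}(\widetilde y_i)$. This function is unbiased, but its size can be $\kappa^\ell$. Allowing a small bias makes much smaller functions possible.

**Definition 2** (Correctors). A family of *$(\alpha,B)$-correctors* contains, for each $\ell\le T$ and $z\in[n]^\ell$, a possibly randomized function $g_z:\mathcal Z^\ell\to[-B,B]$ such that

$$\Big|\mathbf E\big[g_z(\widetilde Y_{1:\ell})\mid Y=y\big]-\mathbf 1(y_{1:\ell}=z)\Big|\le\alpha\qquad\text{for every }y\in[n]^T.$$

---

**Algorithm 1** Noise-Corrected Beam Search

**Inputs:** An instance $x$, a sampler for $q(x)$, and $(\alpha,B)$-correctors with $0<\alpha<1$.

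1. Set $K=\lceil1/\alpha\rceil$ and $N=\lceil2B^2\alpha^{-2}\ln(2nKT/\alpha)\rceil$. Start the beam with the empty prefix.
2. For $\ell=1,\dots,T$:
   - Draw $N$ fresh strings from $q(x)$.
   - Score each one-token extension $z$ of a prefix in the beam by the sample average of $g_z$.
   - Keep the $K$ extensions with the highest scores, or all of them if there are fewer.

**Output:** The string with the highest score in the final beam.

---

**Theorem 3.** *For every data distribution and every model $q$, Algorithm 1 satisfies*

$$\mathrm{regret}^{\rm em}\le6\alpha+4B\,\mathbf E\,\mathrm{TV}\big(q(X),\widetilde\eta(X)\big)\le6\alpha+3B\sqrt{\mathrm{regret}^{\rm ce}[q]}.$$

In particular, the existence of $(2\varepsilon^2,B)$-correctors implies

$$\Psi\le2\ln(6B/\varepsilon).\tag{2}$$

Each corrector below can be evaluated with $\mathrm{poly}(T,\ln B)$ real operations, given tables that depend only on $\mathbf C$, $T$ and $\varepsilon$. The decoder then uses $\mathrm{poly}(n,T,B,1/\varepsilon)$ operations and model samples.

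An estimate $\widehat{\mathbf C}$ with independent rows can replace $\mathbf C$. If each row is accurate to total variation $\xi$, Theorem 3 holds for the correctors of $\widehat{\mathbf C}$ with an additional term $4BT\xi$.

## 4. Regret Transfer Bounds

### 4.1. A Rate Equation for General Noise Matrices

Suppose that a token $a$ is replaced, with probability $t$, by another token drawn from a distribution $\lambda$. Its noisy version then has distribution $(1-t)\mathbf c_a+t\mathbf c_\lambda$, where $\mathbf c_\lambda=\sum_b\lambda_b\mathbf c_b$. For $0<t\le\frac12$, the least visible such replacement has divergence

$$h_a(t)=\min_\lambda\ \chi^2\big(\mathbf c_a\,\big\|\,(1-t)\mathbf c_a+t\mathbf c_\lambda\big),\tag{3}$$

where $\lambda$ ranges over distributions on $[n]\setminus\{a\}$. This is a convex program involving a single token. Define

$$t_a=\max\Big\{t\in(0,\tfrac12]:\ T\,h_a(t)\le\sqrt{tTL}\Big\},\qquad t_*=\max_at_a,\qquad \Phi=\sqrt{t_*TL}.\tag{4}$$

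Informally, $Th_a(t)$ is the information revealed by replacing about $tT$ tokens. The quantity $\sqrt{tTL}$ is the polynomial degree needed to distinguish zero replacements from up to $tT$ replacements with error $\varepsilon$. Equation (4) balances the two.

We call $\mathbf C$ *symmetric noise* if it keeps a token with a fixed probability and otherwise replaces it by a uniformly random different token.

**Theorem 4** (Rate equation). *There are absolute constants $c_1,c_2>0$ such that, for every $\mathbf C$ with linearly independent rows, every $T\ge1$ and every $\varepsilon\le10^{-7}$,*

$$c_1(L+\Phi)\ \le\ \Psi\ \le\ c_2\big(L+\Phi\ln(2\kappa T)\big).$$

*If $t_*<\frac12$ and either $n=2$ or $\mathbf C$ is symmetric noise, then $\Psi\le c_2(L+\Phi)$. Algorithm 1 attains both upper bounds.*

### 4.2. A Trichotomy for Fixed Finite Noise Matrices

**Definition 5.** Let $\mathcal Z$ be finite. A token $a$ is *flat* if some solution of $\mathbf C\mathbf u=\mathbf e_a$ has $u_j=1$ for all $j\in S_a$. The matrix has *type I* if every token is flat, *type III* if $S_b\subseteq S_a$ for some $a\ne b$, and *type II* otherwise.

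Types I and III are disjoint. Indeed, if $a$ is flat and $S_b\subseteq S_a$ with $b\ne a$, then $\langle\mathbf c_b,\mathbf u\rangle=1$, contradicting $\mathbf C\mathbf u=\mathbf e_a$.

**Theorem 6** (Trichotomy). *Fix a finite $\mathbf C$ with linearly independent rows. There is $\varepsilon_0(\mathbf C)>0$ such that, for all $\varepsilon\le\varepsilon_0(\mathbf C)$ and $T\ge1$,*

$$\Psi\ \asymp_{\mathbf C}\ \begin{cases}L&\text{for type I},\\ L\ln(2+T/L)&\text{for type II},\\ L+T^{1/3}L^{2/3}&\text{for type III}.\end{cases}$$

*Algorithm 1 attains the upper bounds.*

A square matrix has type I exactly when $(\mathbf C^{-1})_{ja}=1$ whenever $C_{aj}>0$. The entries $(\mathbf C^{-1})_{ja}$ form the gradient of $\ln|\det\mathbf C|$. Hence, for square matrices, correction has a cost independent of $T$ exactly when $\mathbf C$ is a stationary point of the determinant among stochastic matrices with its zero pattern.

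Type II also shows that the logarithm in Theorem 4 cannot be dropped in general. If no support contains another, then $h_a(t)=\Omega_{\mathbf C}(t)$ and so $\Phi=O_{\mathbf C}(L)$. For type II, however, $\Psi$ grows with $\ln T$.

## 5. Sample Complexity

The same exponents govern learning from data. Below, $U$ denotes any upper bound on $\Psi$ from Theorems 4 and 6, and $W$ any lower bound, each under its stated hypotheses. Constants depend on $\mathbf C$ only when Theorem 6 is used.

**Corollary 7.**

1. *Let $\mathcal G$ be a finite class of models containing $\widetilde\eta$. Minimizing the ordinary cross-entropy over $\mathcal G$ on $e^{O(U)}(1+\ln|\mathcal G|)$ noisy examples, followed by Algorithm 1, gives expected exact-match regret at most $\varepsilon$.*
2. *For every $d\ge1$, there is a class of $2^d$ data distributions on which every learner needs $d\,e^{\Omega(W)}$ noisy examples to guarantee expected regret $\varepsilon$. The learner may use $\mathbf C$ in any way during training.*
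3. *Consider estimating $P(y)$ to within $\varepsilon$, with probability $2/3$, from samples of $\widetilde P$. In the worst case over distributions $P$ on $[n]^T$ and given strings $y$, this takes between $e^{\Omega(W)}$ and $e^{O(U)}$ samples.*

## 6. Examples

**Symmetric noise.** Let the flip rate be $\gamma\le\frac14$. By symmetry and convexity, the uniform $\lambda$ attains (3), which gives $h_a(t)\asymp t^2/(\gamma+t)$. Once $T/L$ exceeds an absolute constant, Theorem 4 gives

$$\Psi\asymp L+(\gamma T)^{1/3}L^{2/3},$$

uniformly in $\gamma$ and $n$. The invertible noisy MNIST and CIFAR10 matrices used by Zhang et al. (2021) also have type III. In each, some class is flipped into a class that is never flipped.

**Cyclic flips.** Let $n\ge3$, and flip $a$ to $a+1$ modulo $n$ with probability $\gamma\in(0,\frac12]$. No support contains another. The equations $(1-\gamma)u_b+\gamma u_{b+1}=0$ for $b\ne a$ show that $a$ is flat exactly when $(-(1-\gamma)/\gamma)^{n-1}=1$.

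The matrix therefore has type II for $\gamma<\frac12$, and type I for $\gamma=\frac12$ with $n$ odd. In particular, for odd $n$, raising the flip rate to $\frac12$ removes the dependence on $T$.

For $\frac14\le\gamma<\frac12$, we have $h_a(t)\ge t/4$ and may take $\kappa=1/(1-2\gamma)$. Thus $\Psi=O\big(L\ln(2T/(1-2\gamma))\big)$. For even $n$, the factor $\|\mathbf C^{-1}\|_2^T$ equals $(1-2\gamma)^{-T}$.

**Erasures and complementary labels.** For erasure probability $\gamma<1$, take $\mathbf u_a$ equal to $1$ on $a$ and on the erasure symbol, and to $-\gamma/(1-\gamma)$ elsewhere. For complementary labels, $\mathbf C=(\mathbf J-\mathbf I)/(n-1)$, where $\mathbf J$ is the all-ones matrix, and $\mathbf C^{-1}=\mathbf J-(n-1)\mathbf I$. Both have type I.

**Infinitely many noisy tokens.** Let $n=2$, $\mathcal Z=\{+,-\}\times\{1,2,\dots\}$ and $1<p<2$. Give $(+,j)$ and $(-,j)$ masses proportional to $2^{-(p-1)j}$ and $2^{-pj}$ under $\mathbf c_1$, and exchange the signs for $\mathbf c_2$. Then

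$$h_a(t)\asymp_p\sum_{j\ge1}2^{-pj}\min\{t^24^j,\,t2^j\}\asymp_pt^p.$$

For $T/L$ sufficiently large, Theorem 4 gives $\Psi\asymp_pT^{(p-1)/(2p-1)}L^{p/(2p-1)}$. Every exponent of $T$ in $(0,\frac13)$ occurs, so the gaps in Theorem 6 depend on $\mathcal Z$ being finite.

## 7. Conclusion

For exact-match prediction under known, independent token noise, a single-token equation determines the cost of prediction-time correction up to a logarithmic factor. Each fixed finite matrix with independent rows has one of three rates, and no training procedure improves the order of the corresponding worst-case sample complexity exponent.

These results do not treat other sequence losses, insertions and deletions, or the estimation of $\mathbf C$. A formula that is tight up to absolute constants for all matrices simultaneously remains open.

---

# Supplementary Material

## A. Proof of Theorem 3

Fix $x$. At most $nKT$ prefixes are scored, each on samples independent of its selection. By Hoeffding's inequality, with probability at least $1-\alpha$, every score is within $\alpha$ of its mean under $q(x)$. On this event, every score is within

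$$\Delta=2\alpha+2B\,\mathrm{TV}(q(x),\widetilde\eta(x))$$

of the clean probability of its prefix.

Let $y^\circ$ be a mode of $\eta(x)$, with probability $p^\circ$. If $y^\circ$ reaches the final beam, the output has probability at least $p^\circ-2\Delta$. Otherwise, at some step, $K$ distinct prefixes score at least as high as the prefix of $y^\circ$. Each has clean probability at least $p^\circ-2\Delta$, so $p^\circ\le1/K+2\Delta$.

In both cases the regret at $x$ is at most $\alpha+2\Delta$. Adding $\alpha$ for the failure event and averaging over $x$ gives the first inequality. The second follows from Pinsker's and Jensen's inequalities. ∎

## B. Two Lemmas

The first lemma produces correctors by extrapolating from a well-behaved vector $\mathbf v_a$ to the inverse vector $\mathbf u_a$. Write $\mathbf E_b$ and $\|\cdot\|_b$ for the mean and the $L_2$ norm under $\mathbf c_b$.

**Lemma 8** (Extrapolation). *Let $0<\theta\le\frac12$ and $0<r\le\frac12$. Suppose that bounded real vectors $\mathbf u_a,\mathbf v_a$, for $a\in[n]$, satisfy*

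$$\mathbf C\mathbf u_a=\mathbf e_a,\qquad \mathbf E_a\mathbf v_a=1,\qquad |\mathbf E_b\mathbf v_a|\le1-\theta\quad(b\ne a).$$

*Put $\rho=1-\theta$, $D=\lceil2L/\theta\rceil$, and*

$$\zeta(s)=\frac{1+s/\rho}{1+\rho s},\qquad \mathbf w_a(s)=\mathbf v_a+(\zeta(s)-1)(\mathbf v_a-\mathbf u_a),\qquad M=\max_{a,b}\sup_{|s|=r}\|\mathbf w_a(s)\|_b .$$

*Then $|\zeta(s)-1|\le6\theta r$ for $|s|=r$, and there are $(2\varepsilon^2,B)$-correctors with $B=\varepsilon^{-2}(Dr^{-D}M^T)^2$.*

*Proof.* The first claim follows from $\zeta(s)-1=s(1/\rho-\rho)/(1+\rho s)$ and $1/\rho-\rho\le3\theta$.

For a prefix $z$ of length $\ell$, let $G(s)=\prod_{i\le\ell}\mathbf w_{z_i}(s)(\widetilde Y_i)$. We have $\mathbf E_a\mathbf w_a(s)=1$ and $\mathbf E_b\mathbf w_a(s)=\zeta(s)\mathbf E_b\mathbf v_a$ for $b\ne a$. Hence

$$F(s):=\mathbf E[G(s)\mid Y=y]=\prod_{i\le\ell:\ y_i\ne z_i}\zeta(s)\,\mathbf E_{y_i}\mathbf v_{z_i}.$$

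The map $\rho\zeta$ is an automorphism of the unit disc, and $\zeta(-\rho)=0$. Thus $F$ is analytic on a neighborhood of the closed disc, $|F|\le1$ on that disc, and $F(-\rho)=\mathbf 1(y_{1:\ell}=z)$.

Let $G_j$ and $F_j$ be the Taylor coefficients at $0$. Following a classical optimal recovery formula (see Osipenko, 2000), define the real-valued function

$$g=\sum_{j<D}(-\rho)^j\big(1-\rho^{2(D-j)}\big)G_j.$$

The harmonic extension of $s^{j-D}$ from the unit circle is $s^{j-D}$ for $j\ge D$ and $\bar s^{D-j}$ for $j<D$. Comparing coefficients, $F(-\rho)-\mathbf E[g\mid y]$ equals $(-\rho)^D$ times the harmonic extension of $s^{-D}F(s)$ evaluated at $-\rho$. Its absolute value is therefore at most $\rho^D\le\varepsilon^2$.

Given $Y=y$, independence bounds the $L_2$ norm of $G(s)$ on $|s|=r$ by $M^\ell\le M^T$. Here $M\ge1$ because $\mathbf E_a\mathbf w_a=1$. Cauchy's formula and Minkowski's inequality bound the $L_2$ norm of $g$ by $V=Dr^{-D}M^T$.

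Let $g_z$ be $g$ clipped to $[-B,B]$, where $B=V^2/\varepsilon^2$. Clipping changes the conditional mean by at most $V^2/B=\varepsilon^2$. ∎

Multiplying truncated power series evaluates $g_z$ in $O(TD^2)$ operations.

The second lemma produces lower bounds. For a distribution $P$ on $[n]^T$, let $R_P(y)=\max_{y'}P(y')-P(y)$.

**Lemma 9** (Hard pairs). *Let $\mu$ be a signed measure on $[n]^T$ with total mass zero, $\|\mu\|_1\le1$ and $\mu(y^*)\ge40\varepsilon$. There are distributions $P_+,P_-$ such that*

$$\mathrm{TV}(\widetilde P_+,\widetilde P_-)=\tfrac15\|\widetilde\mu\|_1,\qquad P_+(y^*)-P_-(y^*)\ge16\varepsilon,$$

*and $R_{P_+}(y)+R_{P_-}(y)\ge8\varepsilon$ for every $y$. Consequently, $\Psi\ge\ln(5/\|\widetilde\mu\|_1)$.*

*Proof.* Put $p=\mu(y^*)\le\frac12$ and choose $y'$ with $\mu(y')<0$. Let $\mu^\pm$ be the positive and negative parts of $\mu$, and set

$$P_\pm=\tfrac25\mu^\pm+b\,\delta_{y^*}+(b+p/5)\,\delta_{y'},$$

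with $b$ chosen to make the total mass one. Then $b\ge7/20$, and every other string has mass at most $1/5$.

Since $P_+-P_-=\frac25\mu$, the two displayed claims hold. Moreover, $R_{P_+}(y)\ge p/5$ for $y\ne y^*$, and $R_{P_-}(y^*)\ge p/5$. This proves the claim about the sum.

Now take a one-point instance space and the model $q=(\widetilde P_++\widetilde P_-)/2$. For either sign,

$$\mathrm{KL}(\widetilde P_\pm\|q)\le\chi^2(\widetilde P_\pm\|q)\le\mathrm{TV}(\widetilde P_+,\widetilde P_-).$$

Any decoder applied to $q$ has regret at least $4\varepsilon$ for one of the two signs. ∎

Taking $\mu=40\varepsilon(\delta_y-\delta_{y'})$ for distinct strings gives a pair with total variation at most $16\varepsilon$. Thus we always have

$$\Psi\ge L-\ln16\ge L/2.\tag{5}$$

## C. Proof of Theorem 4

**Preliminary facts.** For fixed $\lambda$, put $\boldsymbol\Delta=\mathbf c_\lambda-\mathbf c_a$ and $\mathbf m=\mathbf c_a+t\boldsymbol\Delta$. Then

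$$\chi^2(\mathbf c_a\|\mathbf m)=\sum_j\frac{t^2\Delta_j^2}{C_{aj}+t\Delta_j}=\sum_{j\in S_a}\frac{C_{aj}^2}{m_j}-1.\tag{6}$$

In the first sum, each term divided by $t$ is nondecreasing in $t$. Hence $h_a(t)/t$ is nondecreasing. Since $\mathbf m\ge(1-t)\mathbf c_a$, the second sum shows that $h_a(t)\le t/(1-t)\le2t$. By dominated convergence it is continuous in $(t,\lambda)$, so the minimum in (3) is attained and $h_a$ is continuous.

It follows that $t_a$ is well defined and $t_a\ge\min\{\frac12,L/(4T)\}$, which gives $\Phi\ge2$. If $t_a<\frac12$, then equality holds in its defining inequality.

**Part 1 (General upper bound).** First suppose $t_*<\frac12$. Fix $a$, and write $t=t_a$ and $h=h_a(t)$. Equality in (4) gives

$$h\le\Phi/T,\qquad h/t\ge L/\Phi.\tag{7}$$

We build $\mathbf v_a$ from the least favorable mixture, in the manner of Le Cam (1973) and Birgé (1983). Let $\mathbf m$ attain (3). Put $\varphi_j=C_{aj}/m_j$ on $S_a$ and $\varphi_j=0$ elsewhere. Then $0\le\varphi\le2$ and $A:=\mathbf E_a\varphi=1+h\le2$.

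First-order optimality in (6), in the direction of $(1-t)\mathbf c_a+t\mathbf c_b$, gives

$$(1-t)\mathbf E_a\varphi^2+t\,\mathbf E_b\varphi^2\le\sum_jm_j\varphi_j^2=A\qquad(b\ne a).$$

Set $\mathbf v_a=\varphi/A$, so that $\mathbf E_a\mathbf v_a=1$. Using $\mathbf E_a\varphi^2\ge A^2$, we obtain for $b\ne a$

$$\mathbf E_b\mathbf v_a^2\le1-\frac{1-1/A}{t}\le1-\frac h{2t},\qquad 0\le\mathbf E_b\mathbf v_a\le1-\frac L{4\Phi}.\tag{8}$$

The second bound uses Jensen's inequality and (7). Under $\mathbf c_a$,

$$\mathrm{Var}_a(\mathbf v_a)\le\mathbf E_a(\varphi-1)^2=\sum_jm_j\varphi_j(\varphi_j-1)^2\le2h\le2\Phi/T.\tag{9}$$

Apply Lemma 8 with the vectors in (1), $\theta=L/(4\Phi)$ and $r=1/(9\kappa T)$. Note that $\theta\le h/(4t)\le\frac12$. Since $\|\mathbf v_a-\mathbf u_a\|_\infty\le3\kappa$, equations (8) and (9) give

$$M\le\sqrt{1+2\Phi/T}+9\kappa r\le1+(\Phi+1)/T.$$

As $D=\lceil8\Phi\rceil$, we get $\ln B=O(L+\Phi\ln(2\kappa T))$. Now use (2).

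Next suppose $t_*=\frac12$, so that $\Phi=\sqrt{TL/2}$. We use the following result of Buhrman et al. (1999). For $T\ge1$ and $0<\alpha<\frac12$, there is a real polynomial $Q$ of degree $d\le T$, with $d=O(\sqrt{T\ln(1/\alpha)})$, such that $|Q(k)-\mathbf 1(k=0)|\le\alpha$ for $k=0,\dots,T$.

Take $\alpha=\varepsilon^2$ and write $Q(k)=\sum_{j\le d}Q_j\binom kj$. The $Q_j$ are forward differences at $0$, so $|Q_j|\le2^{j+1}$. Define

$$g_z=\sum_{j\le d}Q_j\sum_{\substack{I\subseteq[\ell]\\|I|=j}}\ \prod_{i\in I}\big(1-\mathbf u_{z_i}(\widetilde Y_i)\big).$$

If $y_{1:\ell}$ and $z$ differ in $k$ positions, its conditional mean is $Q(k)$. Also $|g_z|\le2(d+1)(4\kappa T)^d$. The inner sums are elementary symmetric polynomials and take $O(T^2)$ operations to compute. Equation (2) again gives the claimed bound.

**Part 2 (Removing the logarithm).** Suppose $t_*<\frac12$, and either $n=2$ or $\mathbf C$ is symmetric noise. In the second case choose the uniform minimizer in (3).

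Let $\mathbf p_a=\mathbf 1-\mathbf v_a$, with $\mathbf v_a$ from Part 1. In both cases, $\theta_a=\mathbf E_b\mathbf p_a$ is the same for all $b\ne a$. By (8) and (9),

$$\frac L{4\Phi}\le\theta_a\le1,\qquad \mathbf E_a\mathbf p_a=0,\qquad \mathbf E_a\mathbf p_a^2\le\frac{2\Phi}T,\qquad \mathbf E_b\mathbf p_a^2\le2\theta_a\quad(b\ne a).$$

Apply Lemma 8 to the new vectors $\mathbf u_a'=\mathbf 1-\mathbf p_a/\theta_a$ and $\mathbf v_a'=\mathbf 1-\mathbf p_a/5$, with $\theta=L/(20\Phi)$ and $r=1/12$. On $|s|=r$, we have $\mathbf w_a(s)=\mathbf 1-\omega\mathbf p_a$ for a complex number $\omega$ with

$$|\omega-\tfrac15|\le6\theta r/\theta_a\le\tfrac1{10}.$$

In particular, $\mathrm{Re}\,\omega\ge|\omega|^2$ and $|\omega|\le1$. Hence, for $b\ne a$,

$$\|\mathbf w_a(s)\|_b^2\le1-2\theta_a(\mathrm{Re}\,\omega-|\omega|^2)\le1,\qquad \|\mathbf w_a(s)\|_a^2\le1+2\Phi/T.$$

Thus $M^T\le e^\Phi$ and $D=\lceil40\Phi\rceil$, which give $\ln B=O(L+\Phi)$.

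**Part 3 (Lower bound).** We take a signed mixture of product distributions whose contamination levels have many vanishing moments.

*Step 1: the weights.* We use the polynomial of Špalek (2008). For an integer $J\ge2$, let $\mathcal N=\{0,1,4,\dots,J^2\}\cup\{2\}$ and

$$f_0(z)=\sum_{k\in\mathcal N}\omega_kz^k,\qquad \omega_k=\frac{\prod_{k'\in\mathcal N\setminus\{0\}}(-k')}{\prod_{k'\in\mathcal N\setminus\{k\}}(k-k')}.$$

These are divided-difference weights, so $f_0$ has a zero of order at least $J$ at $1$. We have $\omega_0=1$ and, for $1\le i\le J$,

$$|\omega_{i^2}|=\frac{2(J!)^2}{(J-i)!(J+i)!}\cdot\frac2{|i^2-2|}\le\frac4{|i^2-2|},\qquad |\omega_2|=\prod_{i=1}^J\frac{i^2}{|i^2-2|}.$$

Using $\sum_{i\ge3}i^{-2}<0.395$, we get $\sum_{i\ge1}|\omega_{i^2}|<9$ and $|\omega_2|<10$. Thus $\sum_k|\omega_k|\le20$ and $f_0(e^{-4})\ge1-19e^{-4}\ge\frac12$.

Let $m=\lfloor L/\ln40\rfloor-1$. Then $L/8\le m\le L/3$ and $40^{-m}\ge40\varepsilon$. Write $(f_0(z)/20)^m=\sum_kf_kz^k$. This polynomial has degree $mJ^2$, and

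$$\sum_k|f_k|\le1,\qquad \sum_kf_ke^{-4k}\ge40\varepsilon,\qquad \sum_kf_kk^j=0\quad(0\le j<mJ).\tag{10}$$

*Step 2: the signed measure.* Choose $a$ with $t_a=t_*$. Put $\tau=400^{-2}$ and $t=\tau t_*$, and let $\lambda$ attain $h_a(t)$. Monotonicity of $h_a(t)/t$ gives $Th_a(t)\le\tau\Phi$. With $s(z)=1-e^{-4z/T}$, define

$$\mu=\sum_kf_k\big((1-s(k))\delta_a+s(k)\lambda\big)^{\otimes T}.$$

By (10), $\mu$ has total mass zero and $\|\mu\|_1\le1$. At the constant string $a^T$, we have $\mu(a^T)=\sum_kf_ke^{-4k}\ge40\varepsilon$.

Its noisy version is $\widetilde\mu=\sum_kf_kF(k)$, where $F(z)=(\mathbf c_a+s(z)\boldsymbol\Delta)^{\otimes T}$ is an entire $\ell_1$-valued function.

*Step 3: growth of $F$.* For $p\ge0$ and complex $w$, with $0/0=0$,

$$|p+w|\le p+\mathrm{Re}\,w+\frac{6|w|^2}{p+|w|}.\tag{11}$$

Indeed, $|p+w|-\mathrm{Re}(p+w)$ is always at most $2|w|$, which suffices when $|w|\ge p/2$. When $|w|<p/2$, it is at most $(\mathrm{Im}\,w)^2/(2\,\mathrm{Re}(p+w))\le|w|^2/p$.

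The last term in (11) increases with $|w|$, and $\sum_j\Delta_j=0$. Summing (11) over coordinates and using (6) gives

$$\|\mathbf c_a+s\boldsymbol\Delta\|_1\le1+6h_a(t)\qquad\text{for all complex }s\text{ with }|s|\le t.$$

Put $R=tT/8=\tau\Phi^2/(8L)$. For $|z|\le R$, we have $|s(z)|\le e^{t/2}-1\le t$, and so $\|F(z)\|_1\le e^{6\tau\Phi}$.

*Step 4: choice of $J$.* Take $J=\lfloor\sqrt{R/(3m)}\rfloor$. If $J<2$, then $R<4L$. This gives $\Phi=O(L)$, and (5) suffices.

Otherwise $mJ^2\le R/3$ and

$$mJ\ge\tfrac12\sqrt{Rm/3}\ge\sqrt\tau\,\Phi/28.$$

By Cauchy's estimate, the $j$th Taylor coefficient of $F$ has norm at most $e^{6\tau\Phi}R^{-j}$. By (10), coefficients with $j<mJ$ contribute nothing to $\widetilde\mu$. Therefore

$$\|\widetilde\mu\|_1\le e^{6\tau\Phi}\sum_{j\ge mJ}3^{-j}\le\tfrac32\exp\!\big(6\tau\Phi-\sqrt\tau\,\Phi/28\big)\le\tfrac32e^{-\Phi/20000}.$$

Lemma 9 gives $\Psi\ge\Phi/20000$. Together with (5), this proves the lower bound. ∎

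## D. Proof of Theorem 6

Constants in this section may depend on $\mathbf C$.

**Part 1 (Upper bounds for types I and II).** No support contains another, so

$$\theta=\min\Big\{\tfrac12,\ \min_{a\ne b}\mathbf c_b(\mathcal Z\setminus S_a)\Big\}>0.$$

Let $\mathbf v_a$ be the indicator of $S_a$. The hypotheses of Lemma 8 hold, with $D\asymp L$.

For type I, choose each $\mathbf u_a$ equal to $1$ on $S_a$, and let $\kappa$ bound these vectors. Then $\mathbf w_a(s)=1$ on $S_a$, and $\mathbf w_a(s)=(1-\zeta(s))\mathbf u_a$ elsewhere. Taking $r=1/(3\kappa)$ gives $M=1$, and hence $\ln B=O(L)$.

For type II, use the vectors in (1) and $r=\min\{\frac12,D/(9\kappa T)\}$. Then $M\le1+9\kappa r$, so $M^T\le e^D$. Hence $\ln B=O(L\ln(2+T/L))$.

In both cases, (2) completes the upper bound.

**Part 2 (Upper bound for type III).** This is the arc method of Borwein and Erdélyi (1997), used for binary noise by De et al. (2020) and Polyanskiy et al. (2017). It applies to every $\mathbf C$ satisfying (1). Let

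$$G(\phi)=\prod_{i\le\ell}\Big(1+(e^{\mathrm i\phi}-1)\big(1-\mathbf u_{z_i}(\widetilde Y_i)\big)\Big).$$

Its conditional mean is $e^{\mathrm ik\phi}$, where $k$ is the Hamming distance between $y_{1:\ell}$ and $z$. For real $p$,

$$|1+(e^{\mathrm i\phi}-1)p|^2=1+2p(p-1)(1-\cos\phi).$$

It follows that $|G(\phi)|\le\exp(\kappa^2T\phi^2)$.

For $0<\vartheta\le1$, define on the unit disc

$$H(s)=\exp\Big(2L\Big[\frac1{2\vartheta}\int_{-\vartheta}^{\vartheta}\frac{e^{\mathrm i\psi}+s}{e^{\mathrm i\psi}-s}\,d\psi-1\Big]\Big).$$

By the Poisson formula, $H$ is bounded and analytic, with $H(0)=1$. Its boundary values have modulus $\varepsilon^2$ outside the arc $|\phi|\le\vartheta$. Inside the arc they are

$$H(e^{\mathrm i\phi})=\exp\Big(2L\Big(\frac\pi\vartheta-1\Big)+\frac{2\mathrm iL}\vartheta\ln\frac{\sin((\vartheta+\phi)/2)}{\sin((\vartheta-\phi)/2)}\Big).$$

The mean of $e^{\mathrm ik\phi}H(e^{\mathrm i\phi})$ over the circle is $\mathbf 1(k=0)$. Omitting the complement of the arc changes this mean by at most $\varepsilon^2$.

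Draw $\phi$ uniformly from $(-\vartheta,\vartheta)$ and set $g_z=\frac\vartheta\pi\,\mathrm{Re}\big[H(e^{\mathrm i\phi})G(\phi)\big]$. This corrector has bias at most $\varepsilon^2$, and

$$\ln B\le2\pi L/\vartheta+\kappa^2T\vartheta^2.$$

Choosing $\vartheta=\min\{1,(L/(\kappa^2T))^{1/3}\}$ gives $\ln B=O(L+T^{1/3}L^{2/3})$.

**Part 3 (Lower bounds for types I and III).** For type I, use (5).

For type III, let $S_b\subseteq S_a$ with $b\ne a$, and put $\sigma^2=\chi^2(\mathbf c_b\|\mathbf c_a)\in(0,\infty)$. Equation (6) gives $h_a(t)\le2\sigma^2t^2$. Therefore

$$t_*\ge\min\Big\{\tfrac12,\ \big(L/(4\sigma^4T)\big)^{1/3}\Big\}.$$

For $T\ge L$, this gives $\Phi=\Omega(T^{1/3}L^{2/3})$, and Theorem 4 applies. For $T<L$, (5) suffices.

**Part 4 (Lower bound for type II).** Let $a$ be a token that is not flat. Substituting $u_j=1-v_j$ outside $S_a$ shows that the system

$$\sum_{j\notin S_a}C_{bj}v_j=1\qquad(b\ne a)$$

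has no solution. By the Fredholm alternative, there are real numbers $\lambda_b$, for $b\ne a$, with

$$\sum_{b\ne a}\lambda_b=-1,\qquad \sum_{b\ne a}\lambda_bC_{bj}=0\quad(j\notin S_a).$$

The signed measure $\nu=\delta_a+\sum_{b\ne a}\lambda_b\delta_b$ has total mass zero and $\|\nu\|_1\ge2$. Moreover, $\nu\mathbf C$ is supported on $S_a$. It therefore has a density $\xi$ with respect to $\mathbf c_a$, with $\mathbf E_a\xi=0$. Put $\sigma^2=\mathbf E_a\xi^2$ and

$$k=\big\lfloor\ln(1/(40\varepsilon))/\ln\|\nu\|_1\big\rfloor.$$

For $\varepsilon\le\varepsilon_0(\mathbf C)$, we have $k\ge1$ and $k\asymp L$. If $T<k\max\{2,\sigma^4\}$, then (5) suffices. Otherwise define

$$\mu=\|\nu\|_1^{-k}\binom Tk^{-1}\sum_{\substack{I\subseteq[T]\\|I|=k}}\nu^{\otimes I}\otimes\delta_a^{\otimes([T]\setminus I)}.$$

Then $\mu$ has total mass zero, $\|\mu\|_1\le1$, and $\mu(a^T)=\|\nu\|_1^{-k}\ge40\varepsilon$.

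The density of $\widetilde\mu$ with respect to $\mathbf c_a^{\otimes T}$ is $\|\nu\|_1^{-k}$ times the average of the functions $\prod_{i\in I}\xi(\widetilde y_i)$. These functions are orthogonal, and each has $L_2$ norm $\sigma^k$. Hence

$$\|\widetilde\mu\|_1\le\sigma^k\binom Tk^{-1/2}\le(\sigma^2k/T)^{k/2}\le(k/T)^{k/4}.$$

Lemma 9 gives $\Psi\ge\frac k4\ln(T/k)$. Together with (5), this is $\Omega(L\ln(2+T/L))$. ∎

## E. Proof of Corollary 7

Every upper bound above comes from $(2\varepsilon^2,B)$-correctors with $\ln B=O(U)$. Every lower bound comes from a pair in Lemma 9 whose noisy total variation distance $\beta$ satisfies $\beta\le e^{-\Omega(W)}$. Using the pair behind (5) when it is closer, we may also assume $\beta\le16\varepsilon$.

**Part 1.** We use the standard maximum likelihood argument. For a model $q$, let

$$\mathcal H(q)=1-\mathbf E\sum_{\widetilde y}\sqrt{q_{\widetilde y}(X)\,\widetilde\eta_{\widetilde y}(X)}.$$

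On $m$ examples, the square root of the likelihood ratio of $q$ to $\widetilde\eta$ has mean $(1-\mathcal H(q))^m$. The cross-entropy minimizer $\widehat q$ has likelihood ratio at least one. Markov's inequality and a union bound give

$$\mathbf P\big(\mathcal H(\widehat q)>s\big)\le|\mathcal G|e^{-ms},$$

and hence $\mathbf E\,\mathcal H(\widehat q)\le(1+\ln|\mathcal G|)/m$.

Since $\mathbf E_X\mathrm{TV}(q(X),\widetilde\eta(X))\le\sqrt{2\mathcal H(q)}$, Theorem 3 bounds the expected regret by

$$12\varepsilon^2+4B\sqrt{2(1+\ln|\mathcal G|)/m}.$$

This is at most $\varepsilon$ once $m\ge128B^2\varepsilon^{-2}(1+\ln|\mathcal G|)$.

**Part 2.** Let $X$ be uniform on $[d]$, and let each $\eta(x)$ be either $P_+$ or $P_-$. Changing the sign at one point changes the distribution of $m$ noisy examples by at most $m\beta/d$ in total variation. By Lemma 9, the two expected regrets at that point sum to at least $8\varepsilon(1-m\beta/d)$.

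Averaging over points and signs shows that some member of the class has expected regret at least $4\varepsilon(1-m\beta/d)$. This exceeds $\varepsilon$ whenever $m\le d/(2\beta)$.

**Part 3.** Averaging $g_y$ over $O(B^2/\varepsilon^2)$ samples gives the upper bound by Hoeffding's inequality. Conversely, an estimate of $P(y^*)$ to within $\varepsilon$ distinguishes $P_+$ from $P_-$. Succeeding with probability $2/3$ under both requires $m\beta\ge1/3$. ∎
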